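\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\vS}{\widehat{\vartheta}_S}
\newcommand{\vF}{\widehat{\vartheta}_F}
\newcommand{\vh}{\widehat{\vartheta}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\mh}{\widehat{m}}

\begin{document}

\title{A first-order proof of the optimality of two-step estimation\\ in two-phase studies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a two-phase study, an estimator computed from the Phase II subjects can be improved by subtracting a multiple of the difference between two working estimators. Zhou and Wong (2025) constructed working estimators that minimize the asymptotic variance of this update, even though they involve slowly converging nuisance estimators. Their proof expands each working estimator to second order and bounds a cubic remainder. In this paper, we prove their theorem with one linearization. The two working estimators are approximate zeros of the same random function, and we apply the mean value theorem to that function between them. The argument needs one derivative instead of three, and no convergence rate for the nuisance bias. We also state an assumption that the original proof uses implicitly, and we show that the theorem is false without it.
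\end{abstract}

\section{Introduction}

Two-phase designs allow an investigator to study a costly covariate without measuring it on a whole cohort. The outcome and the inexpensive covariates are recorded for everyone, and they determine the probability that the costly covariate is measured. Inverse-probability weighting of the measured subjects gives valid estimates but makes little use of the other subjects.

One remedy is to augment the weighted estimating equation. \citet{rrz} showed that the best augmentation is the conditional mean of the full-data estimating function given the Phase I variables. \citet{ji} estimated this mean by cross-fitting and attained the optimal variance assuming only that it is estimated consistently. In this approach, a single equation is solved, and an error in the augmentation does not bias it.

Another remedy, due to \citet{chen}, is to correct the estimator itself. A working model is fitted to the subsample and to the full sample, and the difference between the two fits serves as a control variate. The result has the influence function of an augmented estimator \citep{gronsbell}. \citet[Theorems 1 and 2]{zw} identified the smallest variance in this class and showed that it is attained when the working equations use an estimate of the conditional mean above.

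The attainment is the difficult part, because each working equation may have a bias of larger order than $n^{-1/2}$. The usual expansion of a Z-estimator with an estimated nuisance parameter \citep[Theorem 5.31]{vdv} has a remainder that is small only relative to this bias, so subtracting two such expansions is not enough. Zhou and Wong therefore derive a preliminary rate for each estimator, expand both equations to second order about the true parameter, and subtract the expansions. Their cubic remainder is negligible when the bias is of smaller order than $n^{-1/6}$. We know of no other proof of their result.

In this paper, we compare the two estimators with each other and expand neither about the true parameter. No bias term then appears, and the preliminary rates, quadratic terms, and cubic remainders are not needed. The ingredients have precedents. That the two biases should cancel is the observation of \citet[Remark 2]{zw}. Our first identity is the usual opening of a proof for Z-estimators \citep[Theorem 5.21]{vdv}. Linearizing a subsample estimator about its full-sample counterpart is standard in work on subsampling \citep{wang}. Our contribution is to show that this device disposes of the nuisance bias, whatever its rate.

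\section{Methods}

\subsection{Preliminaries}

Consider $n$ independent copies of $(Y,X,Z,R)$, where the outcome $Y$ and the covariates $Z$ are always observed, and $X$ is observed when $R=1$. Suppose that $R$ and $X$ are independent given $(Y,Z)$, and put
\[
\pi=P(R=1\mid Y,Z),\qquad w=R/\pi,\qquad \rho=(1-\pi)/\pi .
\]
Given $(Y,X,Z)$, the weight $w$ has mean 1 and variance $\rho$. We write $\Pn$ for the sample average, $\PP$ for the expectation over a new observation with all estimates held fixed, $\Gn=n^{1/2}(\Pn-\PP)$, and $v^{\otimes2}=vv^{\T}$.

The density of $Y$ given $(X,Z)$ is $f(\cdot\mid X,Z;\theta,\eta)$, where $\theta\in\Theta\subset\mathbb{R}^d$ is the target and $\eta$ is a nuisance parameter. The distribution of $X$ given $Z$ is $F$. True values carry the subscript 0. We are given an initial estimator with
\begin{equation}
n^{1/2}(\widehat\theta_S-\theta_0)=n^{1/2}\Pn(w\psi_0)+o_p(1),\qquad \psi_0=\psi(Y,X,Z;\theta_0,\eta_0).\label{eq:initial}
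\end{equation}
For working estimators $\vS$ and $\vF$, based on the subsample and the full sample, the update estimator is
\[
\overline\theta=\widehat\theta_S-\Sigma_{12}\Sigma_{22}^{-1}(\vS-\vF).
\]
Here, the $\Sigma_{jk}$ are the covariance blocks of the joint limit law of $n^{1/2}(\widehat\theta_S-\theta_0)$ and $n^{1/2}(\vS-\vF)$. The inverse of a singular covariance matrix is taken in the Moore--Penrose sense.

\subsection{Optimal Update}

Conventional working estimators satisfy
\begin{equation}
n^{1/2}(\vS-\vartheta_0)=n^{1/2}\Pn(w\phi_0)+o_p(1),\qquad
n^{1/2}(\vF-\vartheta_0)=n^{1/2}\Pn\phi_0+o_p(1)\label{eq:separate}
\end{equation}
for a constant $\vartheta_0$ and a mean-zero, square-integrable function $\phi_0$ of $(Y,Z)$. We need only the consequence
\begin{equation}
n^{1/2}(\vS-\vF)=\Gn\{(w-1)\phi_0\}+o_p(1).\label{eq:difference}
\end{equation}
Define
\[
\phi^*(Y,Z;\theta,\eta,F)=\frac{\int\psi(Y,x,Z;\theta,\eta)f(Y\mid x,Z;\theta,\eta)\,\mathrm{d}F(x\mid Z)}{\int f(Y\mid x,Z;\theta,\eta)\,\mathrm{d}F(x\mid Z)} .
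\]
By Bayes' formula, its value at the true parameters is $\phi_0^*=\E(\psi_0\mid Y,Z)$. The variance bound requires two conditions.

\begin{condition}
Expansion \eqref{eq:initial} holds, $\E\psi_0=0$, and $\E|\psi_0|^2<\infty$.
\end{condition}
\begin{condition}
There is a constant $\delta>0$ such that $\pi>\delta$ almost surely.
\end{condition}

\begin{theorem}
Assume Conditions 1 and 2, and let \eqref{eq:difference} hold for a square-integrable function $\phi_0$ of $(Y,Z)$. Then $n^{1/2}(\overline\theta-\theta_0)\to_d\mathrm{N}(0,\Sigma(\phi_0))$, where
\[
\Sigma(\phi_0)=\E(\pi^{-1}\psi_0^{\otimes2})-\E(\rho\psi_0\phi_0^{\T})\,\E(\rho\phi_0^{\otimes2})^{-1}\,\E(\rho\phi_0\psi_0^{\T}).
\]
The matrix $\Sigma(\phi_0)-\Sigma(\phi_0^*)$ is positive semidefinite, and it is zero if $\phi_0^*=C\phi_0$ for a constant matrix $C$.
\end{theorem}

This is the projection result of \citet{rrz}, specialized to update estimators; see also \citet[Lemma 3.2]{qiu}. We include the usual argument for completeness. All proofs appear in the Appendix.

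We now turn to the estimators that attain the bound. Given nuisance estimators $(\widehat\eta,\widehat F)$, write
\[
m_\theta=\phi^*(Y,Z;\theta,\eta_0,F_0),\qquad \mh_\theta=\phi^*(Y,Z;\theta,\widehat\eta,\widehat F),\qquad
M(\theta)=\PP m_\theta,\qquad \Mh(\theta)=\PP\mh_\theta .
\]
Following \citet{zw}, let $\vS$ and $\vF$ be points of $\Theta$ that satisfy, with probability tending to one,
\begin{equation}
\Pn(w\,\mh_{\vS})=0,\qquad \Pn\mh_{\vF}=0.\label{eq:roots}
\end{equation}
In the remaining conditions, a prime denotes the Jacobian with respect to $\theta$.

\begin{condition}
The set $\Theta$ is compact and contains a ball centered at $\theta_0$.
\end{condition}
\begin{condition}
(a) The functions $m_\theta$ and $\mh_\theta$ are $\PP$-integrable, and $\phi^*$ is continuously differentiable in $\theta$ on a neighborhood of $\Theta$, with a derivative bounded uniformly in all arguments.

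(b) For $a=1$ and $a=w$, $\;\sup_{\theta\in\Theta}|\Gn\{a(\mh_\theta-m_\theta)\}|=o_p(1)$.

(c) $\sup_{\theta\in\Theta}\{|\Mh(\theta)-M(\theta)|+|\Mh'(\theta)-M'(\theta)|\}=o_p(1)$.
\end{condition}
\begin{condition}
The only zero of $M$ in $\Theta$ is $\theta_0$, and $A=M'(\theta_0)$ is nonsingular.
\end{condition}

By Condition 4(a) and dominated convergence, $M$ and $\Mh$ are continuously differentiable, and the derivatives may be taken under $\PP$. The main result is as follows.

\begin{theorem}
Under Conditions 1--5, the solutions of \eqref{eq:roots} satisfy \eqref{eq:difference} with $\phi_0=-A^{-1}\phi_0^*$. Consequently,
\[
n^{1/2}(\overline\theta-\theta_0)\to_d\mathrm{N}(0,\Sigma(\phi_0^*)).
\]
\end{theorem}

\begin{remark}
Conditions 2, 3, and 5 are those of \citet{zw}. They further assume that $\E(\phi_0^{\otimes2})$, $\E(\rho\phi_0^{\otimes2})$, and $\E(\phi_0^{*\otimes2})$ are invertible, and their Condition 1 asks that the remainders in \eqref{eq:initial} and \eqref{eq:separate} vanish in $L_2$. Their Condition 4 requires three bounded derivatives and, uniformly in $\theta$,
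\begin{equation}
\Gn g_\theta=O_p(1),\qquad \Gn(\widehat g_\theta-g_\theta)=o_p(1),\qquad \PP(\widehat g_\theta-g_\theta)=O_p(r_n),\quad r_n=o(n^{-1/6}),\label{eq:original}
\end{equation}
where $(g_\theta,\widehat g_\theta)$ is $(m_\theta,\mh_\theta)$ or its first or second derivative. These assumptions imply all of ours except the case $a=w$ of Condition 4(b). That case is not displayed in their paper, but their proof applies \eqref{eq:original} to weighted averages as well. In particular, their equation (A.4) drops the term $\Gn\{w(\mh_{\theta_0}-m_{\theta_0})\}$. Section 2.3 shows that the weighted case cannot be omitted in general.
\end{remark}

\begin{remark}
The reason that no rate is needed can be seen from the function $\Mh$. Although $\vS$ and $\vF$ may be badly biased, $\Mh(\vS)$ and $\Mh(\vF)$ are centered sample averages up to $o_p(n^{-1/2})$. Their difference determines $\vS-\vF$ through the slope of $\Mh$, and the slope need only be consistent.
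\end{remark}

\subsection{The Role of the Weighted Condition}

The usual verification of Condition 4(b) covers both weights at once. Suppose that the functions $\mh_\theta-m_\theta$ lie in a fixed $L_2$-bounded Donsker class and that $\sup_\theta\PP|\mh_\theta-m_\theta|^2=o_p(1)$. Both properties survive multiplication by the bounded function $w$ \citep[Example 2.10.10]{vw}, and they imply Condition 4(b).

One could instead read the theorem of Zhou and Wong literally, with no weighted condition but with the separate expansions \eqref{eq:separate} as a hypothesis. This reading excludes the large biases that their theorem is meant to allow. The next result settles it as well, and is not used in the proof of Theorem 2.

\begin{proposition}
Assume Conditions 1--5, with Condition 4(b) for $a=1$ only. Suppose that $(\widehat\eta,\widehat F)$ depends only on $n$ and the subsample, and that the solutions of \eqref{eq:roots} satisfy \eqref{eq:separate} for some $\phi_0$.

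(i) If $\pi<1$ almost surely, then the conclusions of Theorem 2 hold.

(ii) Otherwise they can fail, even when every printed assumption of \citet{zw} listed in Remark 1 holds.
\end{proposition}

\section{Discussion}

We have obtained the optimality of the two-step estimator from one linearization and one projection. The rate $n^{-1/6}$ and the second and third derivatives in the original theorem arise from the choice of expansion point, and the estimator does not need them. Since $\vS-\vF=O_p(n^{-1/2})$, the coefficient $\Sigma_{12}\Sigma_{22}^{-1}$ may be replaced by any consistent estimator. Also, the derivation of \eqref{eq:difference} never uses that $m_{\theta_0}$ is a conditional mean, only that it is square-integrable. It therefore applies to misspecified nuisance models whenever Conditions 3--5 hold at the limiting values.

Condition 4(b) still limits how closely the nuisance estimators may fit the sample, and it has to be checked for each choice of estimator. We have not revisited the bandwidth conditions for kernel estimators. Like the original theorem, our results concern independent selection with known probabilities.

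\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Theorem 1]
By \eqref{eq:initial}, \eqref{eq:difference}, and the central limit theorem, the joint limit law is centered normal with
\[
\Sigma_{11}=\E(\pi^{-1}\psi_0^{\otimes2}),\qquad
\Sigma_{12}=\E(\rho\psi_0\phi_0^{\T})=\E(\rho\phi_0^*\phi_0^{\T}),\qquad
\Sigma_{22}=\E(\rho\phi_0^{\otimes2}).
\]
Every null vector of $\Sigma_{22}$ is a null vector of $\Sigma_{12}$, so $B=\Sigma_{12}\Sigma_{22}^{-1}$ satisfies $B\Sigma_{22}=\Sigma_{12}$, that is,
\begin{equation}
\E\{\rho(\phi_0^*-B\phi_0)\phi_0^{\T}\}=0.\label{eq:normal}
\end{equation}
Thus $n^{1/2}(\overline\theta-\theta_0)$ has a centered normal limit with variance $\Sigma_{11}-B\Sigma_{22}B^{\T}=\Sigma(\phi_0)$, and by \eqref{eq:normal},
\[
\Sigma(\phi_0)=\Sigma_{11}-\E(\rho\phi_0^{*\otimes2})+\E\{\rho(\phi_0^*-B\phi_0)^{\otimes2}\}.
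\]
Only the last term depends on $\phi_0$, and it is positive semidefinite. If $\phi_0^*=C\phi_0$, and in particular if $\phi_0=\phi_0^*$, multiplying \eqref{eq:normal} on the right by $(C-B)^{\T}$ shows that this term is zero.
\end{proof}

The next proof uses two textbook facts about a nonrandom family of measurable functions $\{h_\theta:\theta\in\Theta\}$, with $\Theta$ as in Condition 3.
\begin{itemize}
\item[(F1)] If $h_\theta$ is pointwise continuous in $\theta$ and has an integrable envelope, then $\sup_\theta|(\Pn-\PP)h_\theta|=o_p(1)$ \citep[Example 19.8]{vdv}.
\item[(F2)] If $|h_{\theta_1}-h_{\theta_2}|\le L|\theta_1-\theta_2|$ on a ball about $\theta_0$ for a constant $L$, then $\Gn(h_{\widetilde\theta}-h_{\theta_0})=o_p(1)$ whenever $\widetilde\theta\to_p\theta_0$ \citep[Example 19.7 and Lemma 19.24]{vdv}.
\end{itemize}
Both apply to $m_\theta$ and to $wm_\theta$, because these functions are integrable and have bounded derivatives; an envelope is obtained by covering $\Theta$ with finitely many small balls. Neither fact involves the nuisance estimators.

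\begin{proof}[Proof of Theorem 2]
Let $(a,\vh)$ be either $(1,\vF)$ or $(w,\vS)$. Because $\E(a\mid Y,Z)=1$, we have $\PP(a\mh_\theta)=\Mh(\theta)$ in both cases. Hence, by \eqref{eq:roots} and Condition 4(b), with probability tending to one,
\begin{equation}
n^{1/2}\Mh(\vh)=-\Gn(a\mh_{\vh})=-\Gn(am_{\vh})+o_p(1).\label{eq:start}
\end{equation}
The right-hand side is $o_p(n^{1/2})$ by (F1), so $M(\vh)=o_p(1)$ by Condition 4(c). The continuous function $M$ has no zero other than $\theta_0$ on the compact set $\Theta$, so $\vh\to_p\theta_0$. By (F2), equation \eqref{eq:start} becomes
\begin{equation}
n^{1/2}\Mh(\vh)=-\Gn(a\phi_0^*)+o_p(1).\label{eq:value}
\end{equation}

With probability tending to one, the segment from $\vF$ to $\vS$ lies in $\Theta$. Integrating along it, and using Condition 4(c) and the continuity of $M'$, we obtain
\begin{equation}
\Mh(\vS)-\Mh(\vF)=\bigg[\int_0^1\Mh'\{\vF+t(\vS-\vF)\}\,\mathrm{d}t\bigg](\vS-\vF)=\{A+o_p(1)\}(\vS-\vF).\label{eq:slope}
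\end{equation}
Substituting the two cases of \eqref{eq:value} gives
\[
\{A+o_p(1)\}\,n^{1/2}(\vS-\vF)=-\Gn\{(w-1)\phi_0^*\}+o_p(1).
\]
The right-hand side is $O_p(1)$, since $w$ is bounded and $\E|\phi_0^*|^2\le\E|\psi_0|^2$. As $A$ is nonsingular, \eqref{eq:difference} holds with $\phi_0=-A^{-1}\phi_0^*$. Theorem 1 with $C=-A$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition 1]
(i) The preceding proof with $a=1$ gives $\vartheta_0=\theta_0$ and \eqref{eq:value} for $\vF$. Combining this with \eqref{eq:separate}, and with \eqref{eq:slope} for the pair $(\vF,\theta_0)$, yields
\[
n^{1/2}\Mh(\theta_0)=-\Gn u+o_p(1),\qquad u=\phi_0^*+A\phi_0 .
\]
Redraw the data of the unselected subjects independently from their law given $R=0$. This changes neither the law of the sample nor $\Mh$. Hence $n^{-1/2}\sum_i(1-R_i)(u_i-\widetilde u_i)=o_p(1)$, where $\widetilde u_i$ is the redrawn value of $u_i$. The central limit theorem forces $\mathrm{Var}(u\mid R=0)=0$. Since $\pi<1$, the function $u$ of $(Y,Z)$ is almost surely constant. Its mean is zero, so $\phi_0=-A^{-1}\phi_0^*$, and Theorem 1 applies.

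(ii) Let $Y=\theta+X+\epsilon$, where $\epsilon\sim\mathrm{N}(0,1)$ is independent of $(X,Z)$, $Z$ is uniform on $(-1,1)$, and $F(\cdot\mid Z)$ is $\mathrm{N}(\mu(Z),1)$ for an unknown function $\mu$. Take $\Theta=[-1,1]$, $\theta_0=0$, $\mu_0=0$, and $\widehat\theta_S=\Pn\{w(Y-X)\}$. Then $\psi=Y-X-\theta$ and $\phi^*=\{Y-\theta-\mu(Z)\}/2$. Let $s=\mathrm{sign}(Z)$, and let $\pi=1$ if $Z>0$ and $\pi=1/2$ otherwise. Define
\[
\widehat\mu(z)=\Pn s+c_n\{1-3\,\mathrm{sign}(z)\}\,I(z\in\{Z_i:R_i=1\}),\qquad c_n=\Pn\{(w-1)s\}.
\]
This depends only on $n$ and the subsample, because every subject with $Z>0$ is selected. Since $Z$ has no atoms, almost surely $\PP\widehat\mu=\Pn s$ and
\begin{align*}
\Pn\widehat\mu&=\Pn s+c_n\Pn\{R(1-3s)\},\\
\Pn(w\widehat\mu)&=\Pn(ws)+(\Pn s)\,\Pn(w-1)+c_n\Pn\{w(1-3s)-1\}.
\end{align*}
In each of the three products, both factors are averages of bounded mean-zero variables, so the products are $O(n^{-1})$ in $L_2$. As $\mh_\theta-m_\theta=-\widehat\mu/2$ and the derivative of $\phi^*$ is the constant $-1/2$, \eqref{eq:original} holds with $r_n=n^{-1/2}$. Conditions 2, 3, and 5 are immediate.

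The solutions of \eqref{eq:roots} are $\vS=\Pn\{w(Y-\widehat\mu)\}/\Pn w$ and $\vF=\Pn(Y-\widehat\mu)$; we use the value 0 when there is no solution in $\Theta$. Outside an event of exponentially small probability, $\Pn w\ge1/2$ and both solutions lie in $\Theta$. Thus \eqref{eq:separate} holds with $\phi_0=Y-s$ and with remainders that vanish in $L_2$. Finally, $\psi_0=\epsilon$, $\phi_0^*=Y/2$, and $\rho=I(Z\le0)$, so the three second moments in Remark 1 are positive. By Theorem 1, the limiting variance is
\[
\Sigma(\phi_0)=\frac32-\frac{(1/2)^2}{3/2}=\frac43,
\qquad\text{whereas}\qquad
\Sigma(\phi_0^*)=\frac32-\frac14=\frac54.\qedhere
\]
\end{proof}

\end{document}
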